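\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of Entropic Risk-Sensitive Equilibrium Selection\\ in Coordination Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the equilibrium selection theorem of Mohammadi, Gao, and Zhang for agents who evaluate payoffs by the entropic risk measure. The theorem concerns symmetric $2\times2$ coordination games under \emph{best response with mutations} and \emph{logit choice}. When the maximin and payoff-dominant equilibria differ, selection passes from the first to the second at a single value of the risk parameter. A super-dominant equilibrium is selected at every value. Our proof treats both protocols and both conclusions through one identity: the quantity whose sign decides selection is a weighted average of the gap between the two actions' worst payoffs and the gap between their best payoffs, and the weight on the latter rises from $0$ to $1$ with the risk parameter. The proof uses no spanning trees and no derivatives in the risk parameter. We also give short proofs of the two-population and $k$-action extensions, with explicit population sizes.
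\end{abstract}

\noindent\textbf{Keywords:} Entropic Risk, Stochastic Stability, Coordination Games, Birth--Death Chains

\section{Introduction}

A population that learns by noisy best responses spends most of its time near one equilibrium of a coordination game. For risk-neutral agents in a symmetric $2\times2$ game, this is the risk-dominant equilibrium \cite{kmr,young,blume93}. Mohammadi, Gao, and Zhang \cite{mgz} determined what happens when agents instead rank actions by the entropic risk measure with parameter $\beta$. Their main result \cite[Theorems~5 and~6]{mgz} holds under both best response with mutations (BRM) and logit choice. If the maximin and payoff-dominant equilibria differ, the former is selected below a cutoff $\beta^\dagger$ and the latter above it. If an equilibrium is super-dominant, it is selected for all $\beta$.

The two protocols give the same conclusion, but \cite{mgz} reaches it by two separate calculations. For BRM, it differentiates the best-response threshold in $\beta$, and differentiates a factor of the result again. For logit choice, it evaluates an integral in closed form and differentiates that. Both calculations need a sign analysis of the $z$-derivative of $z^2e^{\beta z}/(e^{\beta z}-1)^2$ and a separate treatment of $\beta=0$. They are linked to the dynamics through stability sets, exit boundaries, and spanning trees. This raises the question of whether a single elementary reason lies behind both results.

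Earlier work explains parts of the picture. Sawa and Wu \cite{sawa} introduced super-dominance, and Nax and Newton \cite{nax} associated risk aversion with maximin conventions and risk seeking with payoff-dominant ones. Pease and Whitmeyer \cite{pease} showed that, when one action's payoffs lie between those of another, greater risk aversion enlarges the set of beliefs favoring the first action. This accounts for the direction in which the BRM threshold moves. Logit selection, however, depends on the sizes of payoff differences as well as their signs, and we know of no proof of that case other than the one in \cite{mgz}. The sequel \cite{mfz} takes the threshold lemmas of \cite{mgz} as given.

Our proof has two steps. First, detailed balance shows that selection is decided by the sign of an average $D(\beta)$ of the payoff difference between the actions. This step is the standard birth--death calculation of Blume \cite{blume03} and Sandholm \cite{sandholm}, and we include it in full. Second, for both protocols at once, we show that
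\[
D(\beta)=(1-w(\beta))\cdot(\text{gap in worst payoffs})+w(\beta)\cdot(\text{gap in best payoffs}),
\]
where $w$ increases continuously from $0$ to $1$. The cutoff and the robustness of super-dominance can both be read from this identity, which is our main contribution. Its form recalls Hurwicz's optimism criterion (see \cite{milnor}), although our weight depends on the game. We derive it from an elementary integral formula, of a kind familiar in the study of two-variable means \cite{qi}.

We then prove the remaining selection theorems of \cite{mgz}. For two populations, one path comparison covers both protocols. It simplifies the reflection argument of \cite{mgz}; comparisons of mirror-image states appear earlier in P\k{e}ski \cite{peski}. For $k$ actions, the birth--death calculation applies again. No result of \cite{mgz} is assumed anywhere. Beyond basic facts about finite Markov chains, we use only the Markov chain tree theorem, and only for two populations.

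\section{Preliminaries}

A symmetric $2\times2$ \emph{coordination game} has payoff matrix
\[
M=\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad a>c,\quad d>b,
\]
where row $i$ lists the payoffs of action $i$ against actions $1$ and $2$. Let $\ell_i$ and $h_i$ be the minimum and maximum of row $i$, and put
\[
L:=\ell_1-\ell_2,\qquad H:=h_1-h_2.
\]

\begin{definition}[Equilibrium refinements]
The equilibrium $(1,1)$ is \emph{payoff-dominant} if $a>d$, and \emph{maximin} if $L>0$. It is \emph{super-dominant} if $a\ge d$ and $b\ge c$, with at least one inequality strict. The definitions for $(2,2)$ reverse these inequalities.
\end{definition}

If $a\ge d$, then $h_1=a\ge\max\{c,d\}=h_2$, with equality only when $a=d$. If $b\ge c$, then $\ell_1=\min\{a,b\}\ge c=\ell_2$, with equality only when $b=c$. Exchanging the actions covers the other cases, so
\begin{equation}\label{eq:signs}
\sgn H=\sgn(a-d),\qquad \sgn L=\sgn(b-c).
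\end{equation}

The game is played in a population of $N$ agents. The state $x\in\{0,1/N,\dots,1\}$ is the share playing action $1$, so states $1$ and $0$ represent the equilibria $(1,1)$ and $(2,2)$.

\section{Risk-Sensitive Evolutionary Dynamics \& Stochastic Stability}

\subsection{Risk-Sensitive Evolutionary Dynamics}

Fix $\beta\in\mathbb R$. The entropic value of receiving $u$ with probability $x$ and $v$ otherwise is
\[
R_\beta(x;u,v):=\frac1\beta\log\bigl(xe^{\beta u}+(1-x)e^{\beta v}\bigr),
\qquad R_0(x;u,v):=xu+(1-x)v.
\]
It is nondecreasing in $u$ and in $v$, strictly so when $0<x<1$, and it satisfies
\begin{equation}\label{eq:swap}
R_\beta(x;u,v)=R_\beta(1-x;v,u).
\end{equation}
The advantage of action $1$ at state $x$ is
\[
\Delta_\beta(x):=R_\beta(x;a,b)-R_\beta(x;c,d).
\]

In each period, an agent drawn uniformly at random chooses action $1$ with probability $\sigma^\eta(\Delta_\beta(x))$ and action $2$ otherwise. Here $\eta>0$ is the noise level, and the two protocols are
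\[
\texttt{RS-BRM}:\quad
\sigma^\eta(t)=\begin{cases}1-e^{-1/\eta},&t>0,\\ 1/2,&t=0,\\ e^{-1/\eta},&t<0,\end{cases}
\qquad\qquad
\texttt{RS-logit}:\quad \sigma^\eta(t)=\frac1{1+e^{-t/\eta}}.
\]
Both satisfy $1-\sigma^\eta(t)=\sigma^\eta(-t)$. The \emph{cost} of forgoing an advantage $t$ is
\[
\kappa(t):=-\lim_{\eta\to0}\eta\log\sigma^\eta(-t).
\]
It equals $\mathbf 1_{\{t>0\}}$ under BRM and $\max\{t,0\}$ under logit choice. In both cases $\kappa$ is nondecreasing, zero for $t\le0$, and positive for $t>0$.

We will express payoffs through the function
\[
\pi(x,t):=\frac{xe^t}{1-x+xe^t},\qquad x\in[0,1],\quad t\in\mathbb R.
\]
Its odds are $e^t x/(1-x)$. Hence it increases continuously and strictly from $0$ to $1$ in $x$, and also in $t$ when $0<x<1$. The next lemma is proved in Appendix~\ref{app:integral}.

\begin{lemma}\label{lem:integral}
For all real $\beta,u,v$ and all $x\in[0,1]$,
\begin{equation}\label{eq:integral}
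R_\beta(x;u,v)=v+\int_0^{u-v}\pi(x,\beta s)\,ds.
\end{equation}
Consequently, $\Delta_\beta$ is continuous and strictly increasing on $[0,1]$, with a unique zero $x_\beta^*\in(0,1)$.
\end{lemma}

\subsection{A Product Formula for Stochastic-Stability Analysis}

Each chain in this paper is finite and irreducible, so it has a unique stationary distribution $\mu^\eta$.

\begin{definition}[Stochastic stability]
A state $x$ is \emph{uniquely stochastically stable} if $\mu^\eta(x)\to1$ as $\eta\to0$, with the population size fixed.
\end{definition}

We state the birth--death formula for any number of actions, so that it also serves in Section~\ref{sec:k}. The proof is in Appendix~\ref{app:product}.

\begin{lemma}\label{lem:product}
Consider an irreducible chain on the states of a population of $N$ agents. Suppose that in each period one uniformly drawn agent revises, and chooses a given action with a probability $r(x)\in(0,1)$ depending only on the state $x$. In stationarity, let $m_j$ be the probability that exactly $j$ agents play this action, and let $r_j$ be the conditional mean of $r$ given that event. Then, with $j$ and $l$ ranging over $\{0,\dots,N\}$,
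\begin{equation}\label{eq:product}
m_j\ \propto\ \binom Nj\prod_{l<j}r_l\prod_{l>j}(1-r_l).
\end{equation}
\end{lemma}

\section{Single-Population Symmetric Setting}

Define the \emph{selection index}
\[
D(\beta):=\Delta_\beta(\tfrac12)\quad\text{under \texttt{RS-BRM}},
\qquad
D(\beta):=\int_0^1\Delta_\beta(x)\,dx\quad\text{under \texttt{RS-logit}}.
\]
In both cases $D(\beta)=\int\Delta_\beta\,d\nu$, where $\nu$ is a probability measure on $(0,1)$ that is invariant under $x\mapsto1-x$. The next proposition uses nothing else about the protocol.

\begin{proposition}\label{prop:index}
There is a continuous, strictly increasing function $w$ from $\mathbb R$ onto $(0,1)$ such that
\begin{equation}\label{eq:index}
D(\beta)=(1-w(\beta))\,L+w(\beta)\,H.
\end{equation}
\end{proposition}

\begin{proof}
Let $G(t):=\int\pi(x,t)\,d\nu(x)$. By the properties of $\pi$ and bounded convergence, $G$ increases continuously and strictly from $0$ to $1$.

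By \eqref{eq:swap} and the symmetry of $\nu$, the $\nu$-average of $R_\beta(x;u,v)$ is unchanged when $u$ and $v$ are exchanged. We may therefore list the larger entry of each row first. With $s_i:=h_i-\ell_i$, formula \eqref{eq:integral} shows that the average value of row $i$ is $\ell_i+\int_0^{s_i}G(\beta s)\,ds$. Subtracting the two rows gives
\[
D(\beta)=L+\int_{s_2}^{s_1}G(\beta s)\,ds=L+(s_1-s_2)\,w(\beta),
\qquad
w(\beta):=\int_0^1G\bigl(\beta[\tau s_1+(1-\tau)s_2]\bigr)\,d\tau.
\]
This is \eqref{eq:index}, because $s_1-s_2=H-L$. Finally, $s_1,s_2\ge0$ and $s_1+s_2\ge(a-b)+(d-c)>0$, so the bracket is positive for $0<\tau<1$. Hence $w$, like $G$, increases continuously and strictly from $0$ to $1$.
\end{proof}

We can now prove the main theorem. It is Theorems~5 and~6 of \cite{mgz} combined: under BRM, $D(\beta)$ has the sign of $\frac12-x_\beta^*$, and under logit choice, $-D(\beta)$ is the quantity called $\bar S_{\mathrm{logit}}(\beta)$ there.

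\begin{theorem}[Stochastic stability under \texttt{RS-BRM} and \texttt{RS-logit}]\label{thm:main}
Fix either protocol. For each $\beta$ with $D(\beta)\ne0$, there is $N_0(\beta)$ such that, for all $N\ge N_0(\beta)$, the uniquely stochastically stable state is $1$ if $D(\beta)>0$ and $0$ if $D(\beta)<0$. Call the corresponding equilibrium \emph{selected at $\beta$}.
\begin{enumerate}
\item[(I)] If $(a-d)(b-c)<0$, there is a unique $\beta^\dagger\in\mathbb R$ such that the maximin equilibrium is selected at every $\beta<\beta^\dagger$ and the payoff-dominant equilibrium at every $\beta>\beta^\dagger$.
\item[(II)] A super-dominant equilibrium is selected at every $\beta\in\mathbb R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\Delta_l:=\Delta_\beta(l/N)$. Lemma~\ref{lem:product} applies with $r_l=\sigma^\eta(\Delta_l)$. It shows that, as $\eta\to0$, the mass $\mu^\eta(j/N)$ is proportional to $e^{-(V_j+o(1))/\eta}$, where
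\[
V_j:=\sum_{l<j}\kappa(-\Delta_l)+\sum_{l>j}\kappa(\Delta_l).
\]
Thus a unique minimizer of $V$ gives the uniquely stochastically stable state.

By Lemma~\ref{lem:integral}, $\Delta_l$ increases from $\Delta_0<0$ to $\Delta_N>0$. Let $0<j<N$. If $\Delta_j\ge0$, then $V_j-V_N=\sum_{l>j}\kappa(\Delta_l)>0$. If $\Delta_j\le0$, then $V_j-V_0=\sum_{l<j}\kappa(-\Delta_l)>0$. So only $0$ and $N$ can minimize $V$, and
\begin{equation}\label{eq:ends}
V_0-V_N=\sum_{l=0}^N\bigl[\kappa(\Delta_l)-\kappa(-\Delta_l)\bigr].
\end{equation}
The summand is $\sgn\Delta_l$ under BRM and $\Delta_l$ under logit choice. Hence $(V_0-V_N)/N$ converges to $1-2x_\beta^*$ in the first case and to $\int_0^1\Delta_\beta$ in the second. Each limit has the sign of $D(\beta)$, which proves the first assertion.

In case (I), $L$ and $H$ have opposite signs by \eqref{eq:signs}. By \eqref{eq:index}, $D$ moves continuously and strictly monotonically from $L$ to $H$, so it has exactly one zero $\beta^\dagger$. Below $\beta^\dagger$ it has the sign of $L$, which selects the maximin equilibrium. Above $\beta^\dagger$ it has the sign of $H$, which selects the payoff-dominant one.

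In case (II), if $(1,1)$ is super-dominant, then $L,H\ge0$ and they are not both zero. So \eqref{eq:index} gives $D(\beta)>0$ for every $\beta$. For $(2,2)$ the signs are reversed.
\end{proof}

\begin{remark}
The proof gives $N_0(\beta)$ explicitly. The function $g:=\kappa(\Delta_\beta)-\kappa(-\Delta_\beta)$ is nondecreasing, so the sum in \eqref{eq:ends} lies between $N\int_0^1g+g(0)$ and $N\int_0^1g+g(1)$. It therefore suffices that $N>1/|1-2x_\beta^*|$ under BRM, and that $N>\max\{a-c,d-b\}/|D(\beta)|$ under logit choice.
\end{remark}

Identity \eqref{eq:index} explains why the two protocols behave alike. The protocol affects only the weight $w$, and in case (I) the cutoff always solves $w(\beta^\dagger)=|L|/(|L|+|H|)$. For example, the game $M=\bigl(\begin{smallmatrix}4&0\\2&3\end{smallmatrix}\bigr)$ from \cite{mgz} has $L=-2$ and $H=1$. Under either protocol, its payoff-dominant equilibrium takes over when the weight on best payoffs passes $2/3$.

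\section{Extension: Two-Population Asymmetric Setting}

Now each population $p\in\{1,2\}$ has its own size $N^p$, coordination matrix $M^p$, and risk parameter $\beta^p$. Let $\Delta^p$ be the advantage function built from $M^p$ and $\beta^p$, and write $-p$ for the other population. At state $x=(x^1,x^2)$, one agent is drawn uniformly. If she belongs to population $p$, she chooses action $1$ with probability $\sigma^\eta(\Delta^p(x^{-p}))$.

The \emph{cost} of a feasible move $x\to y$, $x\neq y$, is $-\lim_{\eta\to0}\eta\log P^\eta(x,y)$, where $P^\eta$ is the transition matrix. Costs add along paths, and a move or path of cost zero is \emph{free}. An upward move of $x^p$ costs $\kappa(-\Delta^p(x^{-p}))$, and a downward move costs $\kappa(\Delta^p(x^{-p}))$.

Let $A:=(0,0)$ and $B:=(1,1)$, and let $\theta^p$ be the zero of $\Delta^{-p}$. By raising first $x^{-p}$ and then $x^p$ to $1$, we see that
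\begin{equation}\label{eq:free}
\text{if $x^p\ge\theta^p$ for some $p$, then a free upward path leads from $x$ to $B$.}
\end{equation}
Symmetrically, a free path leads to $A$ if $x^p\le\theta^p$ for some $p$. In the set
\[
U_B:=\{x:x^1>\theta^1,\ x^2>\theta^2\},
\]
the free moves are exactly the upward ones. Thus $U_B$ consists of the states from which free paths reach $B$ but not $A$; it is the stability set of $B$ in \cite{mgz}. The \emph{escape cost} $E_B$ is the least cost of a path from $B$ to a state outside $U_B$. Define $U_A$ and $E_A$ symmetrically. In the notation of \cite{mgz}, $E_B=\gamma_{00}^N$ and $E_A=\gamma_{11}^N$.

We use the following form of Ellison's radius--coradius theorem \cite{ellison}, proved in Appendix~\ref{app:tree}.

\begin{lemma}\label{lem:tree}
If every state has a path to $B$ of cost less than $E_B$, then $B$ is uniquely stochastically stable. The same holds for $A$ and $E_A$.
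\end{lemma}

The next theorem contains both two-population theorems of \cite[Section~5]{mgz}.

\begin{theorem}[Stochastic stability with two populations]\label{thm:two}
Fix any $\beta^1,\beta^2\in\mathbb R$.
\begin{enumerate}
\item[(I)] Under BRM, $E_A=\min_p\lceil N^p\theta^p\rceil$ and $E_B=\min_p\bigl(N^p-\lfloor N^p\theta^p\rfloor\bigr)$. If these differ, the state with the larger escape cost is uniquely stochastically stable.
\item[(II)] Suppose $(1,1)$ is super-dominant in both $M^1$ and $M^2$. Then $\theta^1,\theta^2<\frac12$, and under either protocol $B$ is uniquely stochastically stable whenever $N^p\ge1/(1-2\theta^p)$ for both $p$. The symmetric statement holds for $(2,2)$ and $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
(I) To leave $U_B$ from $B$, some coordinate $x^p$ must fall to $\theta^p$ or below. This takes at least $N^p-\lfloor N^p\theta^p\rfloor$ downward moves from states of $U_B$, each of cost $1$. Lowering that coordinate alone attains the bound. The formula for $E_A$ is symmetric. From any state, at most $\lceil N^p\theta^p\rceil$ upward moves give $x^p\ge\theta^p$. By \eqref{eq:free}, every state therefore reaches $B$ at cost at most $E_A$, and Lemma~\ref{lem:tree} applies if $E_A<E_B$. The other case is symmetric.

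(II) In each population, super-dominance and \eqref{eq:swap} give
\[
R_\beta(z;a,b)\ge R_\beta(z;d,c)=R_\beta(1-z;c,d),
\]
strictly for $0<z<1$. Adding this inequality at $z$ and at $1-z$ yields
\begin{equation}\label{eq:mirror}
-\Delta^p(1-z)\le\Delta^p(z),\qquad z\in[0,1].
\end{equation}
Strictness at $z=\frac12$ shows that $\theta^1,\theta^2<\frac12$.

Let $\psi_0=B,\psi_1,\dots,\psi_K$ be a cheapest path out of $U_B$, stopped at its first exit. Its last move lowers some coordinate $p$ and has positive cost, and $\psi_{K-1}^p\le\theta^p+1/N^p$.

Given any state $\phi_0$, construct $\phi_1,\dots,\phi_{K-1}$ as follows. Whenever $\psi$ lowers a coordinate, $\phi$ raises the same coordinate, unless it already equals $1$. In all other cases $\phi$ stays put. By induction, $\phi_t^q\ge1-\psi_t^q$ for both $q$. So, by monotonicity and \eqref{eq:mirror}, a move of $\phi$ in coordinate $q$ costs
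\[
\kappa\bigl(-\Delta^q(\phi_t^{-q})\bigr)\le\kappa\bigl(-\Delta^q(1-\psi_t^{-q})\bigr)\le\kappa\bigl(\Delta^q(\psi_t^{-q})\bigr),
\]
which is the cost of the matching move of $\psi$. Since the last move of $\psi$ is not copied, $\phi$ costs less than $E_B$. Moreover, $\phi_{K-1}^p\ge1-\theta^p-1/N^p\ge\theta^p$, so by \eqref{eq:free} the path continues to $B$ for free. Lemma~\ref{lem:tree} completes the proof.
\end{proof}

\section{Extension: $k$-Action Setting}\label{sec:k}

\subsection{Model and Setup}

Consider one population playing any symmetric game $(a_{sr})$ with $k\ge2$ actions. The state $x=(x_1,\dots,x_k)$ lists the shares of the actions, and $e_i$ is the state in which everyone plays $i$. For $\beta\ne0$, action $s$ has value $\beta^{-1}\log Z_s(x)$, where
\[
Z_s(x):=\sum_r x_re^{\beta a_{sr}}.
\]
Put $\varepsilon:=e^{-1/\eta}$. Under \texttt{RS-BRM}, the revising agent chooses uniformly among the actions of highest value with probability $1-\varepsilon$, and uniformly among the others with probability $\varepsilon$. If all actions tie, she chooses uniformly.

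\begin{definition}[Strong refinements \cite{mgz}]
Let
\[
\delta_i^+:=a_{ii}-\max_{s\ne i}\max_r a_{sr},
\qquad
\delta_i^-:=\min_r a_{ir}-\max_{s\ne i}a_{si}.
\]
The profile $(i,i)$ is \emph{strongly payoff-dominant} if $\delta_i^+>0$, and \emph{strongly maximin} if $\delta_i^->0$.
\end{definition}

\subsection{Analyses}

The payoff estimate below is the one in \cite[Section~6]{mgz}. Lemma~\ref{lem:product} replaces the radius--coradius theorem used there.

\begin{theorem}\label{thm:k}
Suppose that either $\delta:=\delta_i^+>0$ and $\beta>(\log2)/\delta$, or $\delta:=\delta_i^->0$ and $\beta<-(\log2)/\delta$. Put $\theta:=e^{-|\beta|\delta}<\frac12$. Then $e_i$ is uniquely stochastically stable under \texttt{RS-BRM} for every $N>1/(1-2\theta)$.
\end{theorem}

\begin{proof}
Let $x_i>\theta$ and $s\ne i$, and write $\underline a:=\min_r a_{ir}$. In the two cases, respectively,
\[
Z_i\ge x_ie^{\beta a_{ii}}>e^{\beta(a_{ii}-\delta)}\ge Z_s,
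\qquad\qquad
Z_s\ge x_ie^{\beta(\underline a-\delta)}>e^{\beta\underline a}\ge Z_i.
\]
Given the sign of $\beta$, either chain of inequalities makes $i$ the unique best response.

Apply Lemma~\ref{lem:product} to action $i$, with $\varepsilon\le\frac12$ and $n:=\lfloor N\theta\rfloor+1$. We have $r_l=1-\varepsilon$ for $l\ge n$, and $r_l\ge\varepsilon/k$ for all $l$. By \eqref{eq:product},
\[
\frac{m_j}{m_N}=\binom Nj\,\frac{\prod_{l>j}(1-r_l)}{\prod_{j\le l<N}r_l}.
\]
For $n\le j<N$, this is $O(\varepsilon)$. For $j<n$, the numerator is at most $\varepsilon^{N-n+1}$ and the denominator is at least $2^{-N}(\varepsilon/k)^n$, so the ratio is $O(\varepsilon^{N+1-2n})$. Since $N+1-2n\ge N(1-2\theta)-1>0$, we conclude that $\mu^\eta(e_i)=m_N\to1$.
\end{proof}

\section{Concluding Remarks}

We showed that single-population selection with entropic risk attitudes follows from detailed balance and one weighted-average identity. The identity needs only the symmetry of the measure used to average payoff differences, which is why BRM and logit choice can be treated together. The extensions needed one path comparison and a second use of the product formula.

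Two-population logit selection without a super-dominant equilibrium, left open in \cite{mgz}, is not settled here. It would also be interesting to know which other risk measures admit an identity like \eqref{eq:index} with a monotone weight.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:integral}}\label{app:integral}

Both sides of \eqref{eq:integral} equal $v$ at $u=v$, and both have derivative $\pi(x,\beta(u-v))$ in $u$, including when $\beta=0$. This proves \eqref{eq:integral}. Applying it to the two rows gives
\[
\Delta_\beta(x)=b-d+\int_{c-d}^{a-b}\pi(x,\beta s)\,ds.
\]
Since $a-b>c-d$, this increases continuously and strictly in $x$, from $b-d<0$ to $a-c>0$. \qed

\subsection{Proof of Lemma~\ref{lem:product}}\label{app:product}

The number of agents playing the given action changes by at most one per period. In stationarity, the probability flows between $\{0,\dots,j\}$ and its complement are equal, so
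\[
m_j\,\frac{N-j}{N}\,r_j=m_{j+1}\,\frac{j+1}{N}\,(1-r_{j+1}),\qquad 0\le j<N.
\]
The right side of \eqref{eq:product} satisfies the same recursion. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

An \emph{$x$-tree} assigns one feasible move to each state other than $x$, so that following the moves from any state leads to $x$. The Markov chain tree theorem \cite[Chapter~6, Lemma~3.1]{fw} states that, for a finite irreducible chain, the stationary probability of $x$ is proportional to the sum over $x$-trees of the product of their transition probabilities. It therefore suffices to turn each $x$-tree $T$, with $x\ne B$, into a strictly cheaper $B$-tree.

Let $\phi$ be a cheapest path from $x$ to $B$ without repeated states. Delete the moves that $T$ assigns to states in $U_B$ or on $\phi$. Give each state on $\phi$ other than $B$ its next move along $\phi$. Give each remaining state of $U_B$ an upward move, which is free. From any state, the resulting moves reach $U_B$ or $\phi$, because $T$ led to $x$. Upward moves in $U_B$ then reach $\phi$, which contains $B$, and $\phi$ leads to $B$. So we have a $B$-tree, and its new moves together cost the same as $\phi$.

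If $x\notin U_B$, the deleted moves include a path from $B$ out of $U_B$. That path costs at least $E_B$, which exceeds the cost of $\phi$. If $x\in U_B$, then $\phi$ is free, while the deleted move out of $B$ has positive cost. In both cases the new tree is strictly cheaper. The proof for $A$ is symmetric. \qed

\end{document}
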